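# A Łojasiewicz Inequality and Linear Error Bounds for Definable Vector-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kurdyka–Łojasiewicz inequality removes the degeneracy of a definable real-valued function by a change of variable in the image space. We determine when this can be done for functions from $\mathbb R^n$ to $\mathbb R^m$ ordered by a closed convex cone and, more generally, for set-valued mappings with closed definable graph. Definable changes of coordinates with this property exist on all bounded sets if and only if every level satisfies a form of Thom's condition. In the new coordinates, a linear error bound holds near every point around which the sublevel sets are inner semicontinuous. The condition always holds outside a set of levels of codimension at least two. It holds at all levels after a generic polynomial perturbation, and also when the sublevel sets are convex and vary continuously. It fails for a quadratic function with two components, for which no homeomorphism gives a linear error bound.

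*2020 Mathematics Subject Classification.* 49J53, 90C31, 14P10, 03C64.

*Key words.* Error bounds, Kurdyka–Łojasiewicz inequality, vector slope, Thom condition, o-minimal structure.

## 1. Introduction

An error bound estimates the distance to the solution set of a constraint system by the residual. Bednarczuk and Kruger [2, 3] developed this notion for inclusions $f(x)\in y-C$, where $C$ is an ordering cone, and gave criteria in terms of vector slopes. At degenerate levels $y$, linear bounds generally fail.

For real-valued functions definable in an o-minimal structure, such as semialgebraic functions, there is a remedy. The Kurdyka–Łojasiewicz inequality [12, 5] provides a change of variable $\varphi$ such that, on a given bounded set and away from finitely many levels, the slope of $\varphi\circ f$ is at least one. This amounts to Lipschitz dependence of the sublevel sets on $\varphi(y)$ [6]. Daniilidis and Drusvyatskiy [7] extended the result to set-valued mappings of one real parameter; see also [8].

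Less is known for vector levels. The critical levels have positive codimension [11], and open semialgebraic mappings satisfy Hölder estimates [13]. The cellular Yomdin–Gromov lemma [4] gives parametrizations of separate pieces, which need not fit together. Massey [15] took a Łojasiewicz-type inequality for mappings as a hypothesis and derived Thom's condition $a_f$ from it. Shiota [19] triangulated Thom mappings, but this changes distances in the domain and so gives no error bound.

We ask when a single change of coordinates in the image space serves all levels at once. For a $C^1$ function and $C=\{0\}$, the required inequality is

$$\|Df(x)^T\lambda\|\ge\|D\Psi(w)^T\lambda\|\quad\text{for all }\lambda\in\mathbb R^m,\ \text{ whenever } f(x)=\Psi(w), \tag{1}$$

where $\Psi$ is a definable $C^1$ homeomorphism. For $m=1$ this is Kurdyka's inequality with $\varphi=\Psi^{-1}$.

The main result, Theorem 4.2, gives a necessary and sufficient condition for such an inequality to hold on bounded sets. It covers nonsmooth definable data and any definable closed convex cone. The condition is that limits of normals to nearby sublevel sets be orthogonal to curves in the limiting sublevel set. It is checked one level at a time and involves no rates.

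Section 2 fixes the setting. Section 3 proves the inequality for differential forms on which the paper rests, and identifies cases in which the condition holds. Section 4 contains the main criterion, the error bounds and a counterexample.

All norms are Euclidean. Closure and interior are denoted by $\operatorname{cl}$ and $\operatorname{int}$, and $d(x,A)$ is the distance from $x$ to $A$. We put $\inf\emptyset=+\infty$.

## 2. Definitions

"Definable" refers to a fixed o-minimal structure on the real field. We use the following facts from [20]:

- definable choice, and the monotonicity theorem with its uniform version for families;
- the basic properties of dimension, and Hardt's triviality theorem;
- a continuous definable map on a closed definable set has a continuous definable extension to the whole space;
- a closed definable subset of a definable set is a definable retract of one of its neighborhoods.

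We also use $C^1$ cell decompositions of $\mathbb R^m\times\mathbb R^N$. Each cell $D$ projects submersively onto a cell of $\mathbb R^m$, its *base*, and its nonempty fibers $D_y$ are $C^1$ cells.

A *curve* is a definable map on a bounded open interval. It need not be continuous, but it is $C^1$ outside a finite set. Along curves, "a.e." means "outside a finite set". Every tangent vector of a $C^1$ cell is the velocity of a $C^1$ curve in that cell.

Throughout, $S:\mathbb R^m\rightrightarrows\mathbb R^n$ is a set-valued mapping for which

$$G:=\{(x,y)\mid x\in S(y)\}$$

is closed and definable. We write $\operatorname{dom}S=\{y\mid S(y)\ne\emptyset\}$.

The principal case is that of [3]. Let $X\subset\mathbb R^n$ be closed, $C\subset\mathbb R^m$ a closed convex cone, and $f:X\to\mathbb R^m$ a $C$-lower semicontinuous function, all definable. The cone may have empty interior. Put

$$S(y)=S_y(f):=\{x\in X\mid y-f(x)\in C\},\qquad f_y^+(x):=d(y-f(x),C). \tag{2}$$

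Then $G$ is the epigraph of $f$, and it is closed.

For a map $\Phi$ on a set $P\subset\mathbb R^m$ and $y\in P$, the *residual in the coordinates $\Phi$* is

$$e_y^\Phi(x):=\inf\{\|\Phi(y)-\Phi(z)\|\mid z\in P,\ x\in S(z)\}.$$

In the case (2), with $\Phi$ the identity of $\mathbb R^m$, this is $f_y^+(x)$.

A *reparametrization* of a compact definable set $P\subset\mathbb R^m$ is a definable homeomorphism $\Psi$ from a finite union of closed simplices $Q\subset\mathbb R^m$ onto $P$ that extends to a $C^1$ map near $Q$. Its inverse is denoted by $\Phi$. By invariance of domain, $\Phi(\operatorname{int}P)=\operatorname{int}Q$.

We call $S$ *continuous at* $y\in\operatorname{dom}S$ if $d(x,S(z))\to0$ for every $x\in S(y)$ as $z\to y$ within $\operatorname{dom}S$. We call $S$ *inner semicontinuous around* $(\bar x,\bar y)\in G$ if, for every $(x,y)\in G$ near $(\bar x,\bar y)$, we have $d(x,S(z))\to0$ as $z\to y$ in $\mathbb R^m$.

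For a closed set $A$ and $a\in A$, the proximal normal cone $N^p_A(a)$ consists of those $v$ for which there is a $\sigma\ge0$ with

$$\langle v,b-a\rangle\le\sigma\|b-a\|^2\quad\text{for all }b\in A.$$

The velocity of a curve in $A$, wherever it exists, is orthogonal to this cone. The graph of the limiting normal cone $N_A$ is the closure of the graph of $N_A^p$. A point $x\in S(y)$ is *critical at level $y$* if $(0,-\lambda)\in N_G(x,y)$ for some $\lambda\ne0$.

The following standard fact allows us to pass to limits in derivatives.

**Proposition 2.1.** *Let $I$ be an interval and let $g:I\times(0,t_0)\to\mathbb R^N$ be definable, with $g(s,t)\to g_0(s)$ as $t\downarrow0$ for each $s$. Then, for a.e. $s$, the derivative $\partial_sg(s,t)$ exists for small $t$ and tends to $g_0'(s)$.*

*Proof.* We may assume $N=1$ and $g_0=0$. The set where $\partial_sg$ does not exist has dimension at most one. Hence, for a.e. $s$, the derivative exists for small $t$ and has a limit $\ell(s)\in[-\infty,\infty]$.

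Suppose that $\ell\neq0$ on an infinite set. After a change of sign, $\ell>c>0$ on an interval. On a smaller interval $[s_1,s_2]$, we have $\partial_sg(s,t)>c$ for all $t$ below a threshold independent of $s$, since a positive definable threshold is piecewise continuous. Then $g(s_2,t)-g(s_1,t)\ge c(s_2-s_1)$ for small $t$, contradicting $g_0=0$. ■

## 3. Normals to moving sublevel sets

### 3.1. Controlled sets

A definable subset of $\mathbb R^n\times\mathbb R^n$ is *isotropic* if $\langle v,x'\rangle=0$ a.e. along every curve $(x,v)$ in it.

Let $\Lambda\subset\mathbb R^m\times\mathbb R^n\times\mathbb R^n$ be definable, with fibers $\Lambda_y=\{(x,v)\mid(y,x,v)\in\Lambda\}$. A continuous definable map $\zeta:\mathbb R^m\to\mathbb R^l$ *controls* $\Lambda$ if

$$|\langle v,x'\rangle|\le\|(\zeta\circ y)'\|\quad\text{a.e. along every curve }(y,x,v)\text{ in }\Lambda. \tag{3}$$

**Proposition 3.1.** *If $\zeta$ controls $\Lambda$, then it controls $\operatorname{cl}\Lambda$, and all fibers of $\operatorname{cl}\Lambda$ are isotropic. In particular, the closure of an isotropic set is isotropic.*

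*Proof.* Given a curve $p(s)$ in $\operatorname{cl}\Lambda$, choose definably $p(s,t)\in\Lambda$ with $\|p(s,t)-p(s)\|<t$. For each $t$, inequality (3) holds along $p(\cdot,t)$ outside a finite set. The exceptional pairs $(s,t)$ therefore form a set of dimension at most one. Thus, for a.e. $s$, the inequality holds for all small $t$.

Apply Proposition 2.1 to $x(s,t)$ and $\zeta(y(s,t))$ and let $t\downarrow0$. This gives (3) along $p$. Taking $y$ constant gives the remaining assertions. ■

For compact sets the converse holds. The first two steps of its proof extend Kurdyka's choice of a worst point on each level [12], using Auerbach's maximal volume argument to handle several directions. The third step makes the controlling map continuous.

**Theorem 3.2.** *A compact definable set $\Lambda$ is controlled by some continuous definable map if and only if all its fibers are isotropic.*

*Proof.* Necessity is clear. Let $\pi(y,x,v)=y$ and $P=\pi(\Lambda)$, and let $K$ bound $\|x\|$ and $\|v\|$ on $\Lambda$. We use induction on $k=\dim P$. If $P$ is finite, then $y$ is piecewise constant along every curve, and $\zeta=0$ suffices. Let $k\ge1$.

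*Step 1: multipliers.* Decompose $\Lambda$ into $C^1$ cells. Let $p=(y,x,v)$ lie in a cell $D$ with base $M$. By isotropy and continuity, the linear form $(\dot y,\dot x,\dot v)\mapsto\langle v,\dot x\rangle$ on $T_pD$ vanishes when $\dot y=0$. It therefore equals $\langle\beta(p),\dot y\rangle$ for a unique $\beta(p)\in T_yM$. The map $\beta$ is definable. Since every curve lies piecewise in single cells,

$$\langle v,x'\rangle=\langle\beta(p),y'\rangle\quad\text{a.e. along every curve }p\text{ in }\Lambda. \tag{4}$$

We claim that $B(y):=\{\beta(p)\mid\pi(p)=y\}$ is bounded for all $y$ outside a set of dimension less than $k$.

Otherwise $B(y)$ is unbounded on a relatively open subset of a $k$-dimensional base. On a smaller open subset, its inner products with one fixed coordinate vector field of that base are unbounded. Hence there is a $C^1$ curve $y(s)$ such that

$$\sup_{\beta\in B(y(s))}|\langle\beta,y'(s)\rangle|=\infty\quad\text{for all }s.$$

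Choose definably $p(s,t)\in\Lambda$ over $y(s)$ with $|\langle\beta(p(s,t)),y'(s)\rangle|\ge1/t$. By (4), $K\|\partial_sx(s,t)\|\ge1/t$ for a.e. $s$. However, each coordinate of $x(\cdot,t)$ is bounded by $K$, and its number of monotone pieces is bounded independently of $t$. So $\int\|\partial_sx(s,t)\|\,ds$ stays bounded as $t\downarrow0$. This contradiction proves the claim.

*Step 2: reduction to finitely many sections.* When $B(y)$ is bounded, choose in it a basis of its linear span whose volume is at least half the supremum of such volumes. By Cramer's rule, every element of $B(y)$ has coefficients in $[-2,2]$ in this basis. Add arbitrary elements of $B(y)$, if necessary, to obtain $k$ vectors. By definable choice, these vectors have the form $\beta(p_j(y))$ for definable sections

$$p_j(y)=(y,x_j(y),v_j(y))\in\Lambda,\qquad j=1,\dots,k.$$

There is a nonempty closed definable set $Z\subset P$, with $\dim Z<k$, such that all $p_j$ are defined and continuous on $P\setminus Z$. Applying (4) to a curve over $P\setminus Z$ and to the curves $p_j\circ y$, we obtain

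$$|\langle v,x'\rangle|\le2\sum_{j=1}^k|\langle v_j,x_j'\rangle|\quad\text{a.e.} \tag{5}$$

Here and below, functions of $y$ are differentiated along the curve.

*Step 3: continuity across $Z$.* By induction, $\Lambda_Z:=\Lambda\cap\pi^{-1}(Z)$ is controlled by some $\zeta_0$. Let $R$ be a definable retraction onto $\Lambda_Z$ of a neighborhood of $\Lambda_Z$ in $\Lambda$. By compactness, this neighborhood contains all points of $\Lambda$ over

$$W:=\{y\in P\mid d(y,Z)\le\delta\}$$

for some $\delta>0$. Also by compactness, $R(p)-p\to0$ uniformly as $d(\pi(p),Z)\to0$.

For $y\in W\setminus Z$, write $R(p_j(y))=(\tilde y_j,\tilde x_j,\tilde v_j)$ and define

$$\eta_j(y):=\big(x_j-\tilde x_j,\ \ v_j-\tilde v_j,\ \ \langle v_j-\tilde v_j,\tilde x_j\rangle,\ \ \zeta_0(\tilde y_j)-\zeta_0(y)\big).$$

All components tend to zero as $d(y,Z)\to0$. Setting $\eta_j=0$ on $Z$ therefore gives a continuous definable map on $W$.

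Along a curve in $W\setminus Z$, we have a.e.

$$\langle v_j,x_j'\rangle=\langle v_j,(x_j-\tilde x_j)'\rangle+\langle v_j-\tilde v_j,\tilde x_j\rangle'-\langle(v_j-\tilde v_j)',\tilde x_j\rangle+\langle\tilde v_j,\tilde x_j'\rangle.$$

The curve $R\circ p_j\circ y$ lies in $\Lambda_Z$. Hence the last term is at most $\|(\zeta_0\circ\tilde y_j)'\|\le\|\eta_j'\|+\|\zeta_0'\|$ in absolute value. Consequently

$$|\langle v_j,x_j'\rangle|\le(2K+2)\|\eta_j'\|+\|\zeta_0'\|. \tag{6}$$

Extend each $\eta_j$ continuously and definably to $\mathbb R^m$. Let $\xi_j$ be such an extension of the restriction of $x_j$ to the closed set $\{y\in P\mid d(y,Z)\ge\delta\}$.

Every curve in $\Lambda$ splits into finitely many pieces lying over $Z$, over $W\setminus Z$ or over $P\setminus W$. On these pieces we use, respectively, the induction hypothesis, (5) with (6), and (5) with $|\langle v_j,x_j'\rangle|\le K\|\xi_j'\|$. It follows that a sufficiently large multiple of

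$$(\zeta_0,\eta_1,\dots,\eta_k,\xi_1,\dots,\xi_k)$$

controls $\Lambda$. ■

### 3.2. Thom levels

Associate with $S$ the sets

$$\Gamma:=\{(y,x,v)\mid x\in S(y),\ v\in N^p_{S(y)}(x),\ \|v\|\le1\},\qquad\Lambda(S):=\operatorname{cl}\Gamma.$$

The level is allowed to move when the closure is taken. We call $y$ a *Thom level* if $\Lambda(S)_y$ is isotropic.

This holds, for instance, when $S(y)$ has a finite definable stratification whose strata are orthogonal to these limits of normals. That is what Thom's condition $a_f$ provides for the fibers of a mapping, and it explains the name.

Normals to $G$ lead to the same notion. Put

$$\Gamma_0:=\{(y,x,v)\mid (x,y)\in G,\ \|v\|\le1,\ (v,-\lambda)\in N_G^p(x,y)\text{ for some }\lambda\}.$$

**Proposition 3.3.** $\Lambda(S)=\operatorname{cl}\Gamma_0$.

*Proof.* Clearly $\Gamma_0\subset\Gamma$, and the points of $\Gamma$ with $v=0$ lie in $\Gamma_0$. Let $(y,x,v)\in\Gamma$ with $v\ne0$. For small $\rho>0$, the point $x$ is the unique nearest point of $S(y)$ to $a=x+\rho v$.

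Let $(x_k,y_k)$ minimize $\|u-a\|^2+k\|z-y\|^2$ over $(u,z)\in G$. Then $(x_k,y_k)\to(x,y)$ and

$$(a-x_k,\ k(y-y_k))\in N^p_G(x_k,y_k).$$

Multiplying these normals by $\|v\|/\|a-x_k\|$ gives points of $\Gamma_0$ converging to $(y,x,v)$. ■

The case $m=1$ of the next statement reflects the known existence of Thom stratifications for real-valued functions [10, 14].

**Proposition 3.4.** *All levels outside a closed definable set of dimension at most $m-2$ are Thom levels. Thus there are no exceptions if $m=1$, and finitely many if $m=2$.*

*Proof.* Let $\pi_i:\mathbb R^m\to\mathbb R^{m-1}$ omit the $i$th coordinate. By Hardt's theorem, there is a definable set $B_i\subset\mathbb R^{m-1}$ with empty interior such that

$$\Lambda(S)\cap\{\pi_i(y)=b\}=\operatorname{cl}\big(\Gamma\cap\{\pi_i(y)=b\}\big)\quad\text{for }b\notin B_i.$$

Suppose $\pi_i(y)\notin B_i$, and let $(x(s),v(s))$ be a curve in $\Lambda(S)_y$. Let $e_i$ be the $i$th unit vector. By the last equality and monotonicity, for each $s$ there is an $\varepsilon\in\{-1,0,1\}$ such that

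$$d\big((x(s),v(s)),\Gamma_{y+\varepsilon te_i}\big)\to0\quad\text{as }t\downarrow0.$$

After subdividing the interval, $\varepsilon$ is independent of $s$. Choose definably $(x(s,t),v(s,t))\in\Gamma_{y+\varepsilon te_i}$ converging to $(x(s),v(s))$. For fixed $t$, the curve $x(\cdot,t)$ stays in a single value of $S$, so $\langle v,\partial_sx\rangle=0$ wherever the derivative exists. Proposition 2.1 gives $\langle v(s),x'(s)\rangle=0$ a.e. Thus $y$ is a Thom level.

The remaining levels lie in $\bigcap_i\pi_i^{-1}(B_i)$. Every image of this set under a $\pi_i$ has empty interior. Hence the set and its closure have dimension at most $m-2$. ■

**Proposition 3.5.** *A level $y$ is a Thom level in each of the following cases:*

(i) *the values of $S$ near $y$ are convex and $S$ is continuous at $y$;*

(ii) *there are only finitely many critical points at level $y$.*

*Proof.* (i) Let $(y_k,x_k,v_k)\in\Gamma$ tend to $(y,x,v)$. Every $u\in S(y)$ is a limit of points $u_k\in S(y_k)$, and $\langle v_k,u_k-x_k\rangle\le0$ by convexity. Hence $\langle v,u-x\rangle\le0$, so $v\in N^p_{S(y)}(x)$. Isotropy follows.

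(ii) Suppose that $\langle v,x'\rangle\ne0$ on an interval along a curve in $\Lambda(S)_y$. Shrinking the interval, we may assume that no $x(s)$ is critical.

Fix $s$. By Proposition 3.3, there are normals $(v_k,-\lambda_k)\in N^p_G(x_k,y_k)$ with $(y_k,x_k,v_k)\to(y,x(s),v(s))$. The sequence $\lambda_k$ is bounded, since otherwise normalization would show that $x(s)$ is critical. Thus $(v(s),-\lambda(s))\in N_G(x(s),y)$ for some $\lambda(s)$, which can be chosen definably.

The graph of $N_G$ is isotropic by Proposition 3.1. As $y$ is constant, this gives $\langle v,x'\rangle=0$ a.e., a contradiction. ■

Case (ii) is generic, by a dimension count of the kind used in multijet transversality. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most $2m+1$. For $q\in\mathcal P$, let $S_q$ be the mapping associated with

$$G_q:=\{(x,z+q(x))\mid(x,z)\in G\}.$$

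In the case (2), this replaces $f$ by $f+q$.

**Proposition 3.6.** *For all $q$ outside a definable subset of $\mathcal P$ of positive codimension, $S_q$ has at most $m$ critical points at each level. In particular, all its levels are Thom levels.*

*Proof.* The graph of $N_G^p$ lies in the union of the normal bundles of the cells of $G$. Hence its closure has dimension at most $n+m$ (cf. [9]), and

$$\mathcal N:=\{(x,z,v,\lambda)\mid(v,-\lambda)\in N_G(x,z),\ \|\lambda\|=1\}$$

has dimension at most $n+m-1$. Since $G_q$ is the image of $G$ under a smooth diffeomorphism, $x$ is critical for $S_q$ at level $y$ exactly when

$$q(x)=y-z,\qquad Dq(x)^T\lambda=-v \tag{7}$$

for some $(x,z,v,\lambda)\in\mathcal N$.

The values and first derivatives of $q\in\mathcal P$ can be prescribed at any $m+1$ distinct points. Indeed, one can use the polynomials $\prod_{j\ne i}\|x-x_j\|^2$ multiplied by affine maps. So, for a given $y$ and $m+1$ elements of $\mathcal N$ with distinct $x$-components, conditions (7) define an affine subspace of $\mathcal P$ of codimension $(m+1)(n+m)$. The union of all these subspaces has dimension at most

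$$m+(m+1)(n+m-1)+\dim\mathcal P-(m+1)(n+m)=\dim\mathcal P-1.$$

Proposition 3.5 (ii) gives the last assertion. ■

## 4. Criteria in terms of normals

### 4.1. Main criterion

To turn a controlling map into a change of coordinates, we need Pawłucki's strict triangulation theorem. Its semialgebraic $C^1$ version goes back to Ohmoto and Shiota [16].

**Theorem 4.1** [17]. *Let $P\subset\mathbb R^m$ be compact and definable, $P_0\subset P$ definable, and $g:P\to\mathbb R^l$ continuous and definable. There are a finite simplicial complex in $\mathbb R^m$, with union $Q$, and a definable homeomorphism $\Psi:Q\to P$ such that $\Psi$ and $g\circ\Psi$ have $C^1$ extensions to a neighborhood of $Q$, and $\Psi^{-1}(P_0)$ is a union of relatively open simplices of the complex.*

**Theorem 4.2.** *Let $S$ have closed definable graph and let $V\subset\mathbb R^m$ be open. The following conditions are equivalent:*

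(i) *every $y\in V$ is a Thom level;*

(ii) *for every compact definable $P\subset V$ and every $r>0$, there is a reparametrization $\Psi$ of $P$ such that*

$$\|D\Psi(w)^T\lambda\|\le\|v\| \tag{8}$$

*whenever $y=\Psi(w)\in\operatorname{int}P$, $x\in S(y)$, $\|x\|<r$ and $(v,-\lambda)\in N_G(x,y)$.*

*Proof.* (i) ⇒ (ii). By Theorem 3.2, some $\zeta$ controls the compact set

$$\Lambda(S)\cap\{y\in P,\ \|x\|\le r\}.$$

Decompose

$$E:=\{(y,x,v,\lambda)\mid y\in P,\ \|x\|\le r,\ \|v\|\le1,\ (v,-\lambda)\in N^p_G(x,y)\}$$

into $C^1$ cells in such a way that $\zeta$ is $C^1$ on each base.

Let $(y,x,v,\lambda)$ lie in a cell with base $M$, and let $u\in T_yM$. There is a $C^1$ curve in that cell through this point with $y'=u$ there. Along it, orthogonality to proximal normals gives $\langle\lambda,y'\rangle=\langle v,x'\rangle$. By (3) and continuity,

$$|\langle\lambda,u\rangle|\le\|D(\zeta|_M)(y)u\|. \tag{9}$$

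For each base $M$, let $\hat M$ be the graph of $\zeta|_M$, and put

$$g_M(y):=d\big((y,\zeta(y)),\hat M\big)^{1/2}.$$

Apply Theorem 4.1 to the map consisting of $\zeta$ and all the $g_M$, with $P_0=P\cap\operatorname{dom}S$. The maps $\zeta\circ\Psi$ and $g_M\circ\Psi$ are Lipschitz on $Q$. After dilating $Q$, we may assume that

$$\zeta\circ\Psi\ \text{ is 1-Lipschitz}. \tag{10}$$

Let $(y,x,v,\lambda)\in E$ lie over the base $M$, with $y=\Psi(w)\in\operatorname{int}P$, and let $h\in\mathbb R^m$. Since $g_M(\Psi(w))=0$, the curve

$$t\mapsto\big(\Psi(w+th),\ \zeta(\Psi(w+th))\big)$$

stays within $O(t^2)$ of the $C^1$ submanifold $\hat M$. Its velocity at $t=0$ is therefore tangent to $\hat M$. This means that

$$u:=D\Psi(w)h\in T_yM\quad\text{and}\quad D(\zeta|_M)(y)u=D(\zeta\circ\Psi)(w)h.$$

Now (9) and (10) give $\|D\Psi(w)^T\lambda\|\le1$. By homogeneity, (8) holds for all proximal normals. It extends to limiting normals by continuity of $\Phi$ and $D\Psi$.

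(ii) ⇒ (i). Let $P\subset V$ be a closed ball centered at $\bar y$, and let $r>0$. Consider a curve $(y,x,v)$ in

$$\Gamma_0\cap\{y\in\operatorname{int}P,\ \|x\|<r\}.$$

Choose $\lambda$ as in the definition of $\Gamma_0$, and put $w=\Phi\circ y$. By (8), we have a.e.

$$|\langle v,x'\rangle|=|\langle\lambda,y'\rangle|=|\langle D\Psi(w)^T\lambda,w'\rangle|\le\|(\Phi\circ y)'\|.$$

Thus a continuous definable extension of $\Phi$ controls this set. By Propositions 3.1 and 3.3, the part of $\Lambda(S)_{\bar y}$ with $\|x\|<r$ is isotropic. Since $r$ is arbitrary, $\bar y$ is a Thom level. ■

For $m=1$, condition (i) is automatic by Proposition 3.4. With $C=\mathbb R_+$ and $\lambda=1$, inequality (8) gives $|\Phi'(f(x))|\,\|v\|\ge1$ for all limiting subgradients $v$, wherever $\Phi$ is differentiable. This is the inequality of [12, 5].

Now let $f$ be $C^1$ on $X=\mathbb R^n$, and let $\lambda$ belong to the dual cone $C^*$. Then $(Df(x)^T\lambda,-\lambda)$ is a Fréchet normal to $G$ at $(x,f(x))$, and hence a limiting normal. So (8) gives (1) for all $\lambda\in C^*$.

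If, moreover, $C\ne\mathbb R^m$ has nonempty interior, the lower and upper slopes of [3] are the minimum and the maximum of $\|Df(x)^T\lambda\|$ over the convex hull of the unit vectors of $C^*$. Therefore

$${}^-|\nabla f|(x)\ge{}^-|\nabla\Psi|(w),\qquad{}^+|\nabla f|(x)\ge{}^+|\nabla\Psi|(w)$$

whenever $f(x)=\Psi(w)\in\operatorname{int}P$ and $\|x\|<r$.

### 4.2. Error bound criteria

In the coordinates just constructed, the only obstruction to a local linear error bound is topological.

**Theorem 4.3.** *Assume condition* (i) *of Theorem 4.2, and let $\Psi$ be the reparametrization constructed in its proof for given $P$ and $r$. Let $(\bar x,\bar y)\in G$, with $\|\bar x\|<r$ and $\bar y\in\operatorname{int}P$. Then*

$$d(x,S(y))\le e_y^\Phi(x) \tag{11}$$

*holds for all $(x,y)$ near $(\bar x,\bar y)$ if and only if $S$ is inner semicontinuous around $(\bar x,\bar y)$.*

*Proof.* We first prove an estimate along segments. Let $[w_0,w_1]\subset Q$ and $a\in\mathbb R^n$, and put

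$$y(t)=\Psi(w_0+t(w_1-w_0)),\qquad g(t)=d(a,S(y(t))).$$

Suppose that $g$ is finite and continuous on $[0,1]$, and that the nearest points to $a$ have norm at most $r$. Choose them definably as $x(t)$.

Where $g>0$, the unit vector $v=(a-x)/g$ is a proximal normal to $S(y(t))$, and $g'=-\langle v,x'\rangle$ a.e. By (3) and (10), $|g'|\le\|w_1-w_0\|$ a.e. there. Where $g=0$, we have $g'=0$ a.e. Hence

$$|g(1)-g(0)|\le\|w_1-w_0\|. \tag{12}$$

Assume now that $S$ is inner semicontinuous around $(\bar x,\bar y)$. For $(a,y)$ near this point, $d(a,S(y))$ is small, so the nearest points are close to $\bar x$. Inner semicontinuity at those points and closedness of $G$ make $d(a,S(\cdot))$ continuous. Thus (12) applies on a fixed ball $W\subset Q$ centered at $\Phi(\bar y)$, for all $a$ near $\bar x$. Taking $a=x\in S(z)$ gives

$$d(x,S(y))\le\|\Phi(y)-\Phi(z)\|$$

whenever $\Phi(y),\Phi(z)\in W$.

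If $\Phi(z)\notin W$, the same inequality holds as soon as $d(x,S(y))$ and $\|\Phi(y)-\Phi(\bar y)\|$ are less than half the radius of $W$. This proves (11). The converse follows from continuity of $\Phi$. ■

For bounded mappings, the Thom condition also characterizes the global error bound.

**Theorem 4.4.** *Let $S$ have closed definable graph and values in a fixed bounded set, and let $V\subset\mathbb R^m$ be open. The following conditions are equivalent:*

(i) *every $y\in V$ is a Thom level, and $S$ is continuous on $V\cap\operatorname{dom}S$;*

(ii) *every compact definable $P\subset V$ has a reparametrization for which* (11) *holds for all $x\in\mathbb R^n$ and all $y\in P\cap\operatorname{dom}S$;*

(iii) *for every such $P$, the same estimate holds with some continuous definable $\Phi:P\to\mathbb R^l$, where $l$ is arbitrary.*

*Proof.* (i) ⇒ (ii). Use the construction of Theorem 4.2, with $r$ exceeding the norms of all points in the values of $S$. The set $P\cap\operatorname{dom}S$ is compact, so its preimage $Q_0$ is a union of closed simplices. By continuity and (12), $S\circ\Psi$ is 1-Lipschitz in the Hausdorff distance on each of them.

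If two simplices $\sigma,\tau$ meet, Hoffman's bound for linear inequalities gives a constant $c$ such that any $w\in\sigma$ and $w'\in\tau$ admit a point $b\in\sigma\cap\tau$ with

$$\|w-b\|+\|b-w'\|\le c\|w-w'\|.$$

Disjoint simplices are at positive distance, and the values of $S$ are uniformly bounded. Hence $S\circ\Psi$ is Lipschitz on $Q_0$. A further dilation makes the constant one, which gives (11).

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Let $P$ be a closed ball centered at a given level. Continuity at this level follows from continuity of $\Phi$.

Consider a curve $(y,x,v)$ in $\Gamma$ over $P$, and a point $t$ at which $x$ and $\Phi\circ y$ are differentiable. By (11), there are $u_h\in S(y(t))$ with

$$\|u_h-x(t+h)\|\le\|\Phi(y(t+h))-\Phi(y(t))\|.$$

Then $u_h-x(t)=O(h)$. Since $v(t)$ is a proximal normal, $\langle v(t),u_h-x(t)\rangle\le O(h^2)$. Therefore

$$\langle v(t),x(t+h)-x(t)\rangle\le\|\Phi(y(t+h))-\Phi(y(t))\|+O(h^2).$$

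Letting $h\to0$ from both sides shows that an extension of $\Phi$ controls $\Gamma$ over $P$. By Proposition 3.1, the center of $P$ is a Thom level. ■

Under these conditions, the optimal value of every $L$-Lipschitz objective over $S(y)$ is an $L$-Lipschitz function of $\Phi(y)$. The same $\Phi$ works for all such objectives, definable or not, and no constraint qualification is needed.

For vector-valued functions, the results combine as follows.

**Corollary 4.5.** *Let $f$, $X$ and $C$ be as in* (2).

(i) *Condition* (ii) *of Theorem 4.2 and the conclusion of Theorem 4.3 hold with $V$ the complement of a closed definable set of dimension at most $m-2$.*

(ii) *They hold with $V=\mathbb R^m$ for $f+q$, for all $q\in\mathcal P$ outside a definable set of positive codimension.*

(iii) *Suppose that $X$ is compact and the sets $S_y(f)$ are convex. Then condition* (ii) *of Theorem 4.4 holds with $V=\mathbb R^m$ if and only if $y\mapsto S_y(f)$ is continuous on its domain.*

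*Moreover, condition* (ii) *of Theorem 4.4 holds with $V=\mathbb R^m$ and subanalytic reparametrizations whenever $C=\mathbb R^m_+$ and $f:\mathbb R^n\to\mathbb R^m$ has convex real-analytic components and bounded sublevel sets.*

*Proof.* Assertions (i), (ii) and (iii) follow from Propositions 3.4, 3.6 and 3.5 (i), respectively, together with Theorems 4.2–4.4.

For the last assertion, restrict $f$ to a closed ball containing $S_y(f)$ for all $y$ in a bounded neighborhood of $P$. This restriction is globally subanalytic, hence definable. It remains to check continuity, which is classical [1].

Let $y_k\to y$ with $S_{y_k}(f)\ne\emptyset$, and let $x$ lie in the relative interior of $S_y(f)$. If $f_i(x)=y_i$, convexity makes $f_i$ constant on $S_y(f)$. Analyticity makes it constant on the affine hull $x+L$ of this set. By convexity again, $f_i$ is invariant under translations by $L$.

Choose $x_k\in S_{y_k}(f)$. Along a subsequence, $x_k\to\bar x\in S_y(f)$. Then $x_k+x-\bar x$ tends to $x$ and belongs to $S_{y_k}(f)$ for large $k$. This applies to every sequence $y_k$, and the relative interior is dense. Continuity follows. ■

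The next example shows that continuity alone is insufficient, even if nondefinable changes of coordinates are allowed. It also shows that the codimension in Proposition 3.4 is sharp. It is an ordered relative of the classical mappings without Thom stratifications [18].

**Example 4.6.** Let $X=[0,1]^2\times[0,2]$, $C=\mathbb R^2_+$ and

$$f(x)=(x_1x_2-x_3^2,\ -x_1).$$

For $y\in[-1,1]^2$, $x\in X$ and $\varepsilon=f_y^+(x)$, the point

$$\big(\max\{x_1,-y_2\},\ x_2,\ \min\{2,x_3+\sqrt{2\varepsilon}\}\big)$$

belongs to $S_y(f)$. Hence there is a uniform Hölder error bound,

$$d(x,S_y(f))\le\varepsilon+\sqrt{2\varepsilon},$$

and the sublevel sets vary continuously near $0$.

Consider the sector of levels $y=(\theta\rho,-\rho)$, with $0<\rho\le1$ and $0\le\theta\le1$. The point $x(y)=(\rho,\theta,0)$ satisfies $f(x(y))=y$. Every $u\in S_y(f)$ satisfies $\rho u_2\le u_1u_2\le\theta\rho+u_3^2$, so

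$$u_2-\theta\le u_3^2/\rho. \tag{13}$$

Thus $(0,1,0)$ is a proximal normal at $x(y)$. As $\rho\downarrow0$, these normals become the velocity of the curve $\theta\mapsto(0,\theta,0)$. So $0$ is not a Thom level.

Suppose that a continuous injection $\Phi$ from a neighborhood of $0$ into $\mathbb R^2$ satisfies

$$d(x,S_y(f))\le\|\Phi(y)-\Phi(f(x))\|$$

whenever $y$ and $f(x)$ lie in that neighborhood. Take two levels $y,\hat y$ of the sector in this neighborhood, and put $\Delta=\|\Phi(y)-\Phi(\hat y)\|$. Applying (13) to a nearest point to $x(\hat y)$ gives

$$\hat\theta-\theta\le\Delta+\Delta^2/\rho. \tag{14}$$

By invariance of domain, the circle of small radius $\delta$ about $\Phi(0)$ lies in the range of $\Phi$. Its preimage winds once around $0$. It therefore contains an arc crossing the sector from $\theta=0$ to $\theta=1$, on which $\rho$ is bounded away from zero. Summing (14) over increasingly fine partitions of this arc gives $1\le2\pi\delta$, which is false for small $\delta$.

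## 5. Conclusion

For mappings between Euclidean spaces with closed definable graph, the Thom condition is exactly what is needed to extend the Kurdyka–Łojasiewicz inequality to vector levels by a definable change of coordinates. Its failure is confined to codimension at least two, which explains why no such hypothesis appears in the scalar theory. For bounded mappings, the Thom condition together with continuity characterizes the existence of definable coordinates in which one linear error bound holds at all feasible levels of a given compact definable set. The change of coordinates need not preserve the order, and no estimate of its complexity is claimed.
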